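# Mesh-Independent Convergence of Policy Iteration with Adapted Kernels on Non-Invariant Domains for Analytic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy iteration (PI) for infinite-horizon nonlinear optimal control is usually run on a fixed box, whereas its classical theory requires forward-invariant domains and exact policy evaluation. We prove convergence of a fully discrete PI, based on minimal-norm kernel collocation, without either requirement. We assume real-analytic data, a nondegenerate state cost, and an optimal value function that is $C^2$ on a domain where the optimal feedback is admissible. The kernel is a power series in a polynomial feature map adapted to the optimal closed loop. Such a map exists for every compact subset $K$ of that domain. Once the collocation points are dense enough in some box in $K$, PI converges locally, with a basin and a contraction bound that do not depend on the points. The box need not be invariant or contain the origin, and the error on all of $K$ decays exponentially in the inverse fill distance. In exact arithmetic, finitely many preliminary steps near the origin bring any smooth, locally exponentially stabilizing controller into the basin. Finally, we determine the sharp Hölder exponent with which errors in the cost values affect the result. It equals one exactly when the optimal trajectory stays in the computational domain.

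***MSC—*** 49L20, 49M15, 49N35, 46E22, 65N35

## 1 Introduction

We study the optimal control problem

$$
v^*(x)=\inf_{\mathbf u}\int_0^\infty\big[h(\mathbf x)+\mathbf u\cdot R\mathbf u\big]\,dt,\qquad \dot{\mathbf x}=f(\mathbf x)+g(\mathbf x)\mathbf u,\quad \mathbf x(0)=x\in\mathbb R^N, \tag{OCP}
$$

over $\mathbf u\in L^\infty([0,\infty),\mathbb R^M)$. Throughout, $a\cdot b=\sum_i a_ib_i$, also for complex vectors, and $|\cdot|$ is the Euclidean norm.

**Assumption 1.1.** The functions $f,g,h$ are real-analytic on $\mathbb R^N$, $R$ is symmetric positive-definite, and $f(0)=0$. The function $h$ is positive-definite and has a positive-definite Hessian at $0$.

PI alternates between solving the generalized Hamilton–Jacobi–Bellman equation

$$
\mathrm{GHJB}(v,u):=(f+gu)\cdot\nabla v+h+u\cdot Ru=0,\qquad v(0)=0,
$$

and replacing $u$ by $\mathcal Kv:=-\frac12R^{-1}g^\top\nabla v$. The HJB equation is $\mathrm{GHJB}(v,\mathcal Kv)=0$.

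Following Ehring, Azmi and Haasdonk [11], we call a controller–domain pair $(u,\mathcal O)$ *admissible* if $0\in\mathcal O$, $u(0)=0$, the trajectories of $f+gu$ starting in $\mathcal O$ remain there and tend to $0$, and the origin is locally exponentially stable.

**Assumption 1.2.** There is a domain $\mathcal O$ on which $v^*$ is a $C^2$ solution of the HJB equation, and $(u^*,\mathcal O)$ is admissible for $u^*=\mathcal Kv^*$.

This holds on a neighborhood of the origin whenever $(Df(0),g(0))$ is stabilizable [20]. No regularity of $v^*$ is required outside $\mathcal O$.

Let $H$ be the native space of a kernel $k$. We analyze the following scheme.

> **Algorithm 1.1 (Kernel policy iteration).**
>
> **Input:** a controller $u_0$; a finite set $X=\{x_i\}$; an anchor $\bar v\in H$; a tolerance $\varepsilon\ge0$; values $\tilde h_i$ with $|\tilde h_i-h(x_i)|\le\varepsilon$.
>
> **For** $s=0,1,2,\dots$
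>
> (1) let $v_s$ minimize $\|v-\bar v\|_H$ subject to
> $$\big|(f+gu_s)(x_i)\cdot\nabla v(x_i)+\tilde h_i+u_s(x_i)\cdot Ru_s(x_i)\big|\le\varepsilon\quad\text{for all }i;$$
> (2) set $u_{s+1}=\mathcal Kv_s$.

The function $v_s-\bar v$ is a linear combination of the functions $(f+gu_s)(x_i)\cdot\nabla_1k(x_i,\cdot)$. Step (1) is therefore a linear system if $\varepsilon=0$, and a finite convex quadratic program otherwise. The principal case $\varepsilon=0$, $\bar v=0$ is the RKHS-PI algorithm of [12], with the condition at the origin built into the kernel.

The analysis of continuous-time PI goes back to Saridis and Lee [22], and its Galerkin versions were developed in [5, 16]. In [11] it was pointed out that an updated controller may drive the state out of the computational domain. That paper shrinks the domain at every step and proves convergence of exact PI, provided the domains do not collapse and the gradients and Hessians of all iterates stay bounded. The convergence result in [19] is likewise conditional on properties of the iterates.

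The experiments in [11], made with a semi-Lagrangian kernel scheme, behave better than this theory predicts. Fixed non-invariant boxes work, and the computed functions are accurate well outside them. Nevertheless, a nearly invariant box gives much smaller errors than a strongly non-invariant one. The authors propose analyticity as an explanation and leave the matter open. This raises two questions.

1. Can a fully discrete PI converge on a fixed non-invariant domain, at a speed that survives refinement?
2. If so, what exactly is lost when the domain is not invariant?

We answer both under Assumptions 1.1 and 1.2, for the kernels

$$
k(x,y)=\sum_{j\ge2}(1+j)^{-4}\big(\Phi(x)\cdot\Phi(y)\big)^j \tag{1.1}
$$

with a polynomial map $\Phi$. The main condition on $\Phi$ is that the complexified optimal closed loop point into the set $\{z\in\mathbb C^N:|\Phi(z)|<1\}$. Invariance thus becomes a condition on the kernel, and the collocation points can be placed anywhere in the real part $D$ of this set.

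For a start near $v^*$, and points of sufficiently small fill distance $\delta_X$ in any box in $D$, we prove

$$
\|v_s-v^*\|_{C^j(K)}\le C\big(2^{-s}+e^{-c/\delta_X}\big)\qquad\text{for every compact }K\subset D.
$$

All controllers are admissible on the same domain $D$, which can be made to contain any compact subset of $\mathcal O$. No bounds on the iterates are assumed. For the second question, we show that errors of size $\varepsilon$ in the cost values produce an error $\varepsilon^{\theta(x)}$ at $x$, up to an arbitrarily small change of the exponent. We give a formula for $\theta(x)$ and prove that no method can guarantee a larger exponent.

The closest earlier results are of three kinds.

- **Kernel recovery.** The minimizers of the nonlinear collocation problem converge as the points become dense [12, 4], and [12] uses the identity theorem to treat analytic $v^*$. Related results are [8, 21] and, for linear Lyapunov equations, [13]. These convergence statements concern solutions of the discrete problem. We know of no earlier mesh-independent convergence theorem for the PI that is used to compute them.
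- **Numerical viscosity.** Monotone discretizations of PI converge geometrically on a fixed mesh, also for nonsmooth value functions. The constants in [23] grow exponentially in the inverse mesh size.
- **Viscous equations.** Local quadratic convergence is proved in [14] by parabolic regularity. For small viscosity, that paper passes to a Nash–Moser variant with smoothing.

The obstacle in the first-order case is that a PI step loses a derivative. We remove this loss by viewing the GHJB operator as an elliptic Toeplitz operator, an idea taken from several complex variables and operator theory [6, 3]. Power series kernels are studied in [25], and mesh independence of Newton's method for stable discretizations in [2]. Our starting procedure builds on Al'brekht's power series method [1]. Exponents of the type found here are familiar from stable analytic continuation [10].

Section 2 solves the GHJB equation in the native space. Section 3 constructs adapted kernels and proves admissibility. Section 4 contains the convergence theorems, Section 5 the sharp exponent, and Section 6 an outlook. Three lemmas are proved in the appendix.

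## 2 Solving the GHJB equation in the native space

Assumptions 1.1 and 1.2 are in force from now on. We write $F_*=f+gu^*$ and $A_*=DF_*(0)$, which is a Hurwitz matrix. The flow of $F_*$ is denoted by $\phi_t$.

**Lemma 2.1.** *The function $v^*$ is real-analytic on $\mathcal O$.*

*Proof.* See Appendix A.1. ∎

**Definition 2.2 (Adapted feature map).** A *feature map* is a polynomial map $\Phi(z)=(Sz,\Phi'(z))$ from $\mathbb C^N$ to $\mathbb C^d$ with real coefficients, where $\Phi(0)=0$ and $S\in\mathbb R^{N\times N}$ is invertible. The block $\Phi'$ may be absent. Put

$$
U=\{|\Phi|<1\},\qquad \Xi_c=\{|\Phi|\le c\},\qquad D=U\cap\mathbb R^N .
$$

We call $\Phi$, and the kernel (1.1) on $D$, *adapted* if the following conditions hold.

1. $\Xi_1\cap\mathbb R^N\subset\mathcal O$, and $f,g,h,v^*$ extend holomorphically to a neighborhood of the compact set $\Xi_1$.
2. $\operatorname{Re}\big(\overline{\Phi(z)}\cdot D\Phi(z)F_*(z)\big)<0$ whenever $|\Phi(z)|=1$.
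3. $\phi_t(z)\to0$ as $t\to\infty$ for every $z\in\Xi_1$.

Time is always real. For an adapted map, $U$ and $D$ are forward-invariant under $F_*$, and hence connected by condition 3.

Let $\mathcal F_\nu$ be the Hilbert space of power series $G=\sum c_\alpha\zeta^\alpha$ on the unit ball of $\mathbb C^d$ with

$$
\|G\|_\nu^2=\sum_\alpha(1+|\alpha|)^{2\nu}\frac{\alpha!}{|\alpha|!}|c_\alpha|^2<\infty .
$$

Its reproducing kernel is $\sum_{j\ge0}(1+j)^{-2\nu}(\zeta\cdot\bar\zeta')^j$. Let $\mathcal A_\nu=\{G\circ\Phi|_U:G\in\mathcal F_\nu\}$, with the quotient norm. Let $\mathcal A_\nu^0$ be the subspace where $w(0)=0$ and $\nabla w(0)=0$. We put $w^\#(z)=\overline{w(\bar z)}$ and call $w$ *real* if $w^\#=w$.

**Lemma 2.3.** *Let $\Phi$ be a feature map for which $U$ is connected.*

1. *Multiplication is continuous on $\mathcal F_1$ and on $\mathcal A_1$. Both norms dominate the supremum norm up to a constant.*
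2. *Polynomials are dense in $\mathcal A_\nu$, and each $\partial_{z_i}:\mathcal A_2\to\mathcal A_1$ is bounded.*
3. *For $c>1$, the bounded holomorphic functions on $\{|\Phi|<c\}$ restrict continuously to $\mathcal A_\nu$.*
4. *The native space $H$ of (1.1) consists of the restrictions to $D$ of the real elements of $\mathcal A_2^0$. The two norms are equivalent.*

*Proof.* See Appendix A.2. ∎

We identify elements of $H$ with their extensions to $U$ and write $\|\cdot\|$ for the native norm. Residuals will lie in the space $Y$ of real elements of $\mathcal A_1^0$. The next theorem shows that policy evaluation gains exactly the derivative that policy improvement uses.

**Theorem 2.4.** *If $\Phi$ is adapted, then $L_*=F_*\cdot\nabla$ is an isomorphism from $H$ onto $Y$.*

*Proof.* By Lemma 2.3, $L_*:\mathcal A_2\to\mathcal A_1$ is bounded. It maps $\mathcal A_2^0$ into $\mathcal A_1^0$ and commutes with $\#$. It suffices to prove bijectivity between these complex spaces. If $w\in\mathcal A_2^0$ and $L_*w=0$, then $w$ is constant along trajectories, so $w=w(0)=0$. We prove surjectivity in three steps.

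**Step 1: symbols.** Let $\mathsf M_G$ be multiplication by $G$ on $\mathcal F_1$, and put $\mathsf M_i=\mathsf M_{\zeta_i}$. Let $b_j=(1+j)^2/j^3$. For $|\alpha|=j\ge1$, the formula for the norm gives

$$
\mathsf M_i^*\zeta^\alpha=b_j\,\partial_{\zeta_i}\zeta^\alpha .
$$

Thus $\mathsf M_i^*=\partial_{\zeta_i}\Theta$, where the bounded operator $\Theta:\mathcal F_1\to\mathcal F_2$ multiplies the homogeneous part of degree $j$ by $b_j$ and annihilates constants. On homogeneous polynomials of degree $j\ge1$,

$$
[\mathsf M_i^*,\mathsf M_l]=\Big(\frac{b_{j+1}}{b_j}-1\Big)\mathsf M_l\mathsf M_i^*+\delta_{il}b_{j+1}I,\qquad \sum_i\mathsf M_i\mathsf M_i^*=jb_jI .
$$

Since $b_{j+1}/b_j\to1$, $b_j\to0$ and $jb_j\to1$, the commutators and $\sum_i\mathsf M_i\mathsf M_i^*-I$ are compact.

Modulo compact operators, the $\mathsf M_i$ therefore generate a commutative unital $C^*$-algebra. Each of its characters sends $(\mathsf M_1,\dots,\mathsf M_d)$ to a point $\zeta$ of the unit sphere. By Lemma 2.3(1) and polynomial approximation, the algebra contains the class of $\mathsf M_G$ for every $G\in\mathcal F_1$, and the character sends it to $G(\zeta)$.

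**Step 2: closed range.** By Lemma 2.3(3), there are $G_i\in\mathcal F_1$ with $G_i\circ\Phi=L_*\Phi_i$. The graph $\Phi(\mathbb C^N)$ is the zero set of the polynomial map $q(\zeta',\zeta'')=\zeta''-\Phi'(S^{-1}\zeta')$. Define

$$
T=\sum_i\mathsf M_{G_i}\mathsf M_i^*-\lambda\sum_l\mathsf M_{q_l}\mathsf M_{q_l}^* .
$$

A character sends $T$ to $\sum_iG_i(\zeta)\bar\zeta_i-\lambda|q(\zeta)|^2$. By condition 2 of Definition 2.2, the first sum has negative real part at the points of the sphere where $q=0$. By compactness, the whole expression has negative real part on the entire sphere if $\lambda$ is large. Then $T$ is invertible modulo compact operators, so its range has finite codimension.

Since $q\circ\Phi=0$, the chain rule gives

$$
(TG)\circ\Phi=L_*\big((\Theta G)\circ\Phi\big).
$$

Hence $L_*\mathcal A_2$, and therefore $L_*\mathcal A_2^0$, has finite codimension in $\mathcal A_1$. A bounded operator between Banach spaces whose range has finite codimension has closed range.

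**Step 3: dense range.** Let $r$ be a polynomial without constant and linear terms. The function $w=-\int_0^\infty r\circ\phi_t\,dt$ is holomorphic on the complex basin of attraction of $0$, which is an open neighborhood of $\Xi_1$. It satisfies $w=O(|z|^2)$ and $L_*w=r$. By Lemma 2.3(3), $w\in\mathcal A_2^0$. Such polynomials $r$ are dense in $\mathcal A_1^0$, which completes the proof. ∎

## 3 Adapted kernels and admissibility of the updated controller

**Theorem 3.1.**

1. *Let $x\cdot Px$ be the quadratic part of $v^*$, so that $P$ is the stabilizing solution of the Riccati equation. Then $\Phi(z)=\lambda P^{1/2}z$ is adapted for all large $\lambda$.*
2. *For every compact $K\subset\mathcal O$, there is an adapted feature map with $K\subset D$.*

*Proof.* **Part (1).** The Riccati equation shows that $A_*^\top P+PA_*$ is negative-definite. Hence $P$ is positive-definite and $\operatorname{Re}(\bar z\cdot PF_*(z))\le-c|z|^2$ for small complex $z$. All three conditions follow.

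**Part (2).** Extend the data and $v^*$ to a union of complex balls with real centers whose intersection with $\mathbb R^N$ is $\mathcal O$. Let $\mathcal B\supset\mathcal O$ be the basin of $0$ for $F_*$ in this set. It is open, and on its compact subsets $|\phi_t(z)|\le Ce^{-ct}|z|$. The union $K_0$ of $\{0\}$ and the forward orbit of $K$ is a compact, forward-invariant subset of $\mathcal O$.

Compact subsets of $\mathbb R^N$ are polynomially convex. So for each $z\notin K_0$ there is a polynomial bounded by $1$ on $K_0$ with modulus greater than $10$ at $z$. Taking the real or the imaginary parts of its coefficients gives a real polynomial bounded by $1$ on $K_0$ with modulus greater than $5$ at $z$. Using scaled coordinate functions and a finite covering, we obtain real polynomials $p_1,\dots,p_m$ such that $\mu=\max_l|p_l|$ satisfies

$$
\mu\le1\ \text{ on }K_0,\qquad \{\mu\le5\}\ \text{ is a compact subset of }\mathcal B .
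$$

Define on $\mathcal B$

$$
\sigma(z)=\beta\int_0^\infty|\phi_t(z)|^2\Big(1+\sum_l|p_l(\phi_t(z))|^{2n}\Big)\,dt .
$$

Its derivative along $F_*$ is at most $-\beta|z|^2$. Fix $\beta>0$ so small that $\sigma\le\frac12$ on $K_0$ for every $n$. Trajectories from the compact shell $\{3\le\mu\le5\}$ remain for a fixed positive time in $\{\mu\ge2\}$, where $|z|$ is bounded below. We can therefore fix $n$ so that $\sigma\ge2$ on the shell.

Truncating the integral and taking Riemann sums approximates $\sigma$ in $C^1_{\rm loc}(\mathcal B)$ by finite sums of squared moduli of real holomorphic functions vanishing at $0$. By the Oka–Weil theorem [15], a function holomorphic near the polynomially convex compact set $\{\mu\le5\}$ is a uniform limit of polynomials there. We may take these polynomials real and zero at $0$. This gives a real polynomial map $\Psi$ with $\Psi(0)=0$ such that $|\Psi|^2$ is arbitrarily close to $\sigma$, uniformly on $\{\mu\le5\}$ and in $C^1$ on $\{\mu\le3\}$.

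Now set

$$
\Phi(z)=\Big(\tau z,\ \Psi(z),\ \big(z_i\,(p_l(z)/4)^{n'}\big)_{i,l}\Big).
$$

For small $\tau>0$ and large $n'$, the function $|\Phi|^2$ is still arbitrarily $C^1$-close to $\sigma$ on $\{\mu\le3\}$. Moreover, $|\Phi|>1$ on the shell because of $\Psi$, and on $\{\mu\ge5\}$ because of the last block. Thus $K_0\subset U$ and $\Xi_1\subset\{\mu\le3\}\subset\mathcal B$, which gives conditions 1 and 3.

Where $|\Phi|=1$ we have $\sigma\ge\frac12$, so $|z|\ge c'$ with $c'>0$ depending only on $\sigma$. The derivative of $\sigma$ along $F_*$ is at most $-\beta c'^2$ there. Condition 2 follows if the $C^1$ approximation is close enough. ∎

The proof of Part (2) uses the optimal flow. The resulting condition 2, however, is a strict inequality on a compact set, so it can be verified from any sufficiently accurate approximation of $F_*$ on that set.

We now fix an adapted $\Phi$. For $v,w\in H$ define

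$$
B(v,w)=\tfrac14\nabla v\cdot gR^{-1}g^\top\nabla w,\qquad L_vw=(f+g\mathcal Kv)\cdot\nabla w=L_*w-2B(v-v^*,w).
$$

By Lemma 2.3, $B:H\times H\to Y$ is bounded. The HJB equation reads $h=B(v^*,v^*)-f\cdot\nabla v^*$, and substituting it yields

$$
\mathrm{GHJB}(w,\mathcal Kv)=L_v(w-v^*)+B(v-v^*,v-v^*). \tag{3.1}
$$

Let $\phi^v_t$ denote the flow of $f+g\mathcal Kv$.

**Theorem 3.2.** *There are $\rho_1,C,c>0$ and $c_0<1$ such that the following hold whenever $\|v-v^*\|\le\rho_1$.*

1. *Each $\Xi_{c'}$ with $c_0\le c'<1$ is forward-invariant under $\phi^v_t$, and $|\phi^v_t(z)|\le Ce^{-ct}|z|$ on $U$. In particular, $(\mathcal Kv,D)$ is admissible.*
2. *The operator $L_v:H\to Y$ is an isomorphism with $\|L_v^{\pm1}\|\le C$. Its inverse depends Lipschitz continuously on $v$, and*
$$
(L_v^{-1}r)(z)=-\int_0^\infty r(\phi^v_t(z))\,dt. \tag{3.2}
$$

*Proof.* **Part (1).** Lemma 2.3 and the Schwarz lemma give

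$$
|f+g\mathcal Kv-F_*|\le C\|v-v^*\|\,|z|\quad\text{on }U.
$$

The derivative of $|\Phi|^2$ along $F_*$ is bounded above by a negative constant on some shell $\{c_0\le|\Phi|\le1\}$. This persists for small $\rho_1$ and proves invariance.

The function $W(z)=\int_0^\infty|\phi_t(z)|^2dt$ is smooth near $\Xi_1$. On $\Xi_1$ it is comparable to $|z|^2$, its real gradient is $O(|z|)$, and its derivative along $F_*$ is $-|z|^2$. For small $\rho_1$, its derivative along $f+g\mathcal Kv$ is at most $-\frac12|z|^2$. Exponential decay follows.

**Part (2).** Theorem 2.4 and a Neumann series give the statements on $L_v^{\pm1}$. Formula (3.2) follows by integrating $L_vw=r$ along a trajectory. ∎

## 4 Convergence of the kernel policy iteration

Let $X\subset D$. The constraint in Algorithm 1.1 says that $\mathrm{GHJB}(v,u_s)\in\mathcal C$, where

$$
\mathcal C=\{r\in Y:|r(x_i)+\tilde h_i-h(x_i)|\le\varepsilon\text{ for all }i\}.
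$$

This set is closed and convex, and it contains $0$. Let $\|v-v^*\|\le\rho_1$ and $e=v-v^*$. By (3.1), the functions that are feasible for the controller $\mathcal Kv$ are

$$
v^*+y_v+L_v^{-1}r\quad(r\in\mathcal C),\qquad\text{where } y_v=-L_v^{-1}B(e,e). \tag{4.1}
$$

They form a nonempty closed convex set. Step (1) thus has a unique solution, which we denote by $\mathcal Tv$.

A single number will measure the effect of the discretization. For $n\ge1$, let $H_n\subset H$ and $Y_n\subset Y$ consist of the functions whose derivatives of order at most $n$ vanish at $0$. Let $\Pi_n$ be the orthogonal projection onto $H_n$. With $a=v^*-\bar v$, put

$$
\gamma_n=\sup_{0\ne r\in\mathcal C-\mathcal C}\frac{\operatorname{dist}_Y(r,Y_n)}{\|r\|_Y},\qquad \eta=\inf_{n\ge1}\big(\|\Pi_na\|+\gamma_n\|a\|\big).
$$

**Lemma 4.1.** *There is $C_0\ge1$, independent of $X$, $\bar v$, $\varepsilon$ and the $\tilde h_i$, with the following property. If $e=v-v^*$ and $e'=v'-v^*$ have norm at most $\rho_1$, then*

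$$
\|\mathcal Tv-v^*\|\le C_0\big(\eta+\|e\|^2\big), \tag{4.2}
$$

$$
\|\mathcal Tv-\mathcal Tv'\|\le C_0\big(\eta+\|e\|+\|e'\|\big)\|v-v'\|. \tag{4.3}
$$

*Proof.* Suppose that a bounded operator $E:Y\to H$ maps $Y_n$ into $H_n$ for every $n$. Split $r\in\mathcal C-\mathcal C$ into its components in $Y_n$ and $Y_n^\perp$. They contribute at most $\|\Pi_na\|\|E\|\|r\|_Y$ and $\gamma_n\|a\|\|E\|\|r\|_Y$ to $|\langle a,Er\rangle|$. Hence

$$
|\langle a,Er\rangle|\le\eta\,\|E\|\,\|r\|_Y\qquad(r\in\mathcal C-\mathcal C). \tag{4.4}
$$

By (3.2) and exponential decay, $L_v^{-1}$ and $L_{v'}^{-1}$ have this mapping property.

Write $w=\mathcal Tv$ and $w'=\mathcal Tv'$ in the form (4.1), with residuals $r,r'\in\mathcal C$. Minimality of $w$ means that

$$
\langle w-\bar v,\,L_v^{-1}(\tilde r-r)\rangle\ge0\qquad\text{for all }\tilde r\in\mathcal C, \tag{4.5}
$$

and similarly for $w'$. Taking $\tilde r=0$ gives

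$$
\|L_v^{-1}r\|^2\le-\langle a+y_v,\,L_v^{-1}r\rangle .
$$

By (4.4) and Theorem 3.2(2), it follows that

$$
\|r\|_Y+\|w-v^*\|\le C(\eta+\|e\|^2). \tag{4.6}
$$

This proves (4.2).

For (4.3), let $E=L_v^{-1}-L_{v'}^{-1}$, so that $\|E\|\le C\|v-v'\|$. Put

$$
b=L_v^{-1}(r'-r),\qquad \Lambda=(\eta+\|e\|+\|e'\|)\|v-v'\|.
$$

Then $w'-w=b+\xi$ with $\xi=y_{v'}-y_v-Er'$. The definition of $y_v$ and the bound (4.6) for $r'$ give $\|\xi\|\le C\Lambda$.

The inequalities (4.5) for $w$ and $w'$ give $\langle w-\bar v,b\rangle\ge0$ and $\langle w'-\bar v,\,b-E(r'-r)\rangle\le0$. Consequently,

$$
\langle w'-w,b\rangle\le\langle a,E(r'-r)\rangle+\langle w'-v^*,E(r'-r)\rangle\le C\Lambda\|b\|,
$$

where we used (4.4), (4.6) and $\|r'-r\|_Y\le C\|b\|$. Substituting $w'-w=b+\xi$ yields $\|b\|\le C\Lambda$, and (4.3) follows. ∎

A *computational domain* is a finite union $\Omega\subset D$ of compact convex sets with nonempty interior. It need not be invariant or contain the origin. For $X\subset\Omega$, the fill distance is $\delta_X=\max_{x\in\Omega}\operatorname{dist}(x,X)$.

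Information spreads from $\Omega$ according to the relative extremal function

$$
\omega(z)=\sup\{\psi(z):\psi\text{ plurisubharmonic on }U,\ \psi\le1,\ \psi|_\Omega\le0\}.
$$

The domain $U$ is hyperconvex, with exhaustion $|\Phi|^2-1$, and $\Omega$ is pluriregular and polynomially convex. Hence $\omega$ is continuous and plurisubharmonic, $0\le\omega<1$, and $\{\omega=0\}=\Omega$; see [18, Sections 4.5 and 5.3]. For holomorphic $r$ and $0<\tau<1$, the definition gives the two-constants inequality

$$
|r|\le A\text{ on }U,\quad |r|\le A\tau\text{ on }\Omega\quad\Longrightarrow\quad|r|\le A\tau^{1-\omega}\text{ on }U. \tag{4.7}
$$

**Lemma 4.2.** *Let $\Omega$ be a computational domain, $X\subset\Omega$ and $r\in Y$.*

1. *For compact $K'\subset U$, there are $C,c>0$, independent of $X$ and $r$, such that $r|_X=0$ implies $\max_{K'}|r|\le Ce^{-c/\delta_X}\|r\|_Y$.*
2. *There are $C,c_\Omega>0$ such that $0<\varepsilon\le1/3$ and $\delta_X\le c_\Omega/\log^2(1/\varepsilon)$ imply $\max_\Omega|r|\le2\max_X|r|+C\varepsilon\|r\|_Y$.*

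*Proof.* See Appendix A.3. ∎

We can now state the main result.

**Theorem 4.3.** *Let Assumptions 1.1 and 1.2 hold, and let $\Phi$ be adapted. There are $\rho,\eta_0,C_1>0$, depending only on the control problem and $\Phi$, such that the following hold.*

1. *Suppose that $\eta\le\eta_0$ and $u_0=\mathcal Kv_{-1}$ with $\|v_{-1}-v^*\|\le\rho$. Then Algorithm 1.1 is well-defined and every pair $(u_s,D)$ is admissible. The iterates converge in $H$ to a limit $v_\infty$ that does not depend on $v_{-1}$. Moreover, $\|v_\infty-v^*\|\le C_1\eta$ and*
$$
\|v_{s+1}-v_\infty\|\le\min\Big\{\tfrac12,\ C_1\big(\eta+\|v_s-v_\infty\|\big)\Big\}\,\|v_s-v_\infty\|.
$$
2. *For every $X\subset D$ and $\varepsilon\ge0$, we have $\eta\le\|v^*-\bar v\|$. If $\varepsilon=0$, then for every fixed anchor, including $\bar v=0$, and every computational domain, $\eta\to0$ as $\delta_X\to0$.*
3. *In the situation of Part (1), let $\varepsilon=0$ and let $X$ lie in a computational domain $\Omega$. For every compact $K\subset D$ and every $j\ge0$, there are $C,c>0$, independent of $X$ and $s$, with*
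$$
\|v_s-v^*\|_{C^j(K)}+\|u_{s+1}-u^*\|_{C^j(K)}\le C\big(2^{-s}+e^{-c/\delta_X}\big).
$$

*Proof.* **Part (1).** Take $\rho=\min\{\rho_1,1/(6C_0)\}$ and $\eta_0=\rho/(2C_0)$. By Lemma 4.1, $\mathcal T$ maps the closed ball of radius $\rho$ about $v^*$ into itself and is a contraction there with factor $\frac12$. Its fixed point satisfies $\|v_\infty-v^*\|\le2C_0\eta$ by (4.2). Inserting this into (4.3) gives the stated rate with $C_1=5C_0^2$. Admissibility follows from Theorem 3.2.

**Part (2).** Since $Y_1=Y$, we have $\gamma_1=0$ and thus $\eta\le\|a\|$.

For $\varepsilon=0$, the set $\mathcal C-\mathcal C$ consists of the functions vanishing on $X$. The finite-dimensional quotient norm $\operatorname{dist}_Y(r,Y_n)$ is controlled by the derivatives of $r$ at $0$ up to order $n$. Lemma 4.2(1) and Cauchy's estimates therefore give $\gamma_n\to0$ as $\delta_X\to0$, for each fixed $n$. The spaces $H_n$ decrease to $\{0\}$, so $\Pi_na\to0$. Choosing first $n$ and then $\delta_X$ shows that $\eta\to0$.

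**Part (3).** The residual $r_\infty=\mathrm{GHJB}(v_\infty,\mathcal Kv_\infty)$ lies in $\mathcal C$ and is bounded in $Y$ by (4.6). For $m=(v_\infty+v^*)/2$, identity (3.1) becomes $r_\infty=L_m(v_\infty-v^*)$. Thus, for any tolerance $\varepsilon$,

$$
v_\infty(z)-v^*(z)=-\int_0^\infty r_\infty(\phi^m_t(z))\,dt .
$$

Suppose that this trajectory stays in a compact set $K'\subset U$ that contains a complex ball about $0$. The Schwarz lemma gives $|r_\infty(z')|\le C_{K'}|z'|\max_{K'}|r_\infty|$ on $K'$. By exponential decay,

$$
|v_\infty(z)-v^*(z)|\le C_{K'}\max_{K'}|r_\infty|. \tag{4.8}
$$

Take $K'=\Xi_{c'}$ with $c_0\le c'<1$ and $K$ in its interior. This set is invariant, so Lemma 4.2(1) gives $\max_{K'}|v_\infty-v^*|\le Ce^{-c/\delta_X}$. Cauchy's estimates and Part (1) finish the proof. ∎

In particular, the bounds on gradients and Hessians that are hypotheses in [11] are conclusions for this scheme. The linear part of the rate tends to zero under refinement.

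We next show how the algorithm itself produces a suitable start. Fix $n\ge2$ with $\|\Pi_nv^*\|<\rho$. Let $\mathcal P$ be the space of real polynomials of degree at most $n$ without constant and linear terms. Choose $Z\subset\mathbb R^N$ such that interpolation by $\mathcal P$ on $Z$ is uniquely solvable.

**Theorem 4.4.** *Let $u_0$ be any smooth controller near $0$ that satisfies $u_0(0)=0$ and is locally exponentially stabilizing. There are $s_0$ and $\tau_0>0$ such that, for $0<\tau\le\tau_0$, Algorithm 1.1 with $X=\tau Z$, $\bar v=0$ and $\varepsilon=0$ is well-defined up to step $s_0$ and*

$$
\|v_{s_0}-v^*\|<\rho .
$$

*Theorem 4.3 therefore applies when the iteration is continued on any point set with $\eta\le\eta_0$.*

*Proof.* We work on a small closed real ball about $0$. For $r\in C^{n+1}$ with $r(0)=0$ and $\nabla r(0)=0$, let $I_\tau r\in\mathcal P$ interpolate $r$ on $\tau Z$. Let $I_0r$ be the Taylor polynomial of degree $n$. The Taylor remainder is $O(\tau^{n+1})$ on $\tau Z$, so scaling gives

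$$
\|I_\tau r-I_0r\|\le C\tau\|r\|_{C^{n+1}}.
$$

Step (1) computes the minimal-norm solution of $I_\tau\mathrm{GHJB}(v,u)=0$. This equation also makes sense for $\tau=0$.

Suppose that $A=D(f+gu)(0)$ is Hurwitz. The map $v\mapsto I_0((f+gu)\cdot\nabla v)$ annihilates $H_n$. On $\mathcal P$ it is triangular with respect to the degree, with invertible diagonal blocks $p\mapsto Ax\cdot\nabla p$. Hence it maps $H$ onto $\mathcal P$, with null space $H_n$. The minimal-norm solution therefore exists for all nearby $\tau$ and all $C^{n+1}$-nearby controllers vanishing at $0$, and it is continuous at $(0,u)$. As only finitely many steps are needed, it suffices to treat $\tau=0$.

For $\tau=0$, the quadratic parts of the $v_s$ follow Kleinman's iteration. By [17], all its closed-loop matrices are Hurwitz and the quadratic parts converge to $x\cdot Px$.

Let $e_s=v_s-v^*$, with homogeneous parts $e_s^{[j]}$. By (3.1),

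$$
I_0\big(L_*e_{s+1}-2B(e_s,e_{s+1})+B(e_s,e_s)\big)=0 .
$$

Let $3\le j\le n$, and assume that all parts of degree below $j$ tend to zero. In degree $j$, the equation contains $A_*x\cdot\nabla e^{[j]}_{s+1}$. Every other term involving a part of degree $j$ also has a factor $\nabla e_s^{[2]}$ or $\nabla e_{s+1}^{[2]}$. Therefore

$$
\|e_{s+1}^{[j]}\|\le o(1)\big(1+\|e_s^{[j]}\|+\|e_{s+1}^{[j]}\|\big),
$$

and $e_s^{[j]}\to0$. By induction, $I_0v_s\to I_0v^*$. Since $v_s\perp H_n$, it follows that $v_s\to v^*-\Pi_nv^*$. This limit lies in the open ball of radius $\rho$ about $v^*$. ∎

The hypothesis on the kernel cannot be dropped from (4.2), even for linear-quadratic problems.

**Proposition 4.5.** *Let $f$ be linear, $h$ quadratic, $g=R=I$ and $\Phi(z)=z$. Take $\varepsilon=0$ and $\bar v=0$. Then (4.2) holds with $\rho_1,C_0$ independent of $X$ if and only if $\Phi$ is adapted, that is, if and only if $A_*+A_*^\top$ is negative-definite.*

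*Proof.* Only necessity remains to be shown. Lemma 4.2 and the proof of Theorem 4.3(2) do not use adaptedness.

Apply (4.2) to $v=v^*+tp$, where $p\in H$ is a polynomial, and let $X$ fill a cube. A weak limit $w_t$ of $\mathcal Tv$ solves the GHJB equation exactly and satisfies $\|w_t-v^*\|\le C_0t^2\|p\|^2$. Divide (3.1) by $t^2$ and take a weak limit as $t\to0$. Since $L_*$ is invertible on homogeneous polynomials of each positive degree, we obtain

$$
\|L_*^{-1}B(p,p)\|\le C_0\|p\|^2 .
$$

Polarize, and note that $B(p,|x|^2)=jp/2$ for $p$ homogeneous of degree $j$. This gives $j\|p\|\le C\|L_*p\|$ for all such $p$, with $C$ independent of $j$.

If $A_*+A_*^\top$ is not negative-definite, there is a real unit vector $b$ with $b\cdot A_*b=0$, because $A_*$ has negative trace. For $p=(b\cdot x)^j$, the orthogonal invariance of the norm gives $\|L_*p\|=\sqrt j\,|A_*^\top b|\,\|p\|$. This is a contradiction for large $j$. ∎

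## 5 The price of a non-invariant domain

With exact data, every computational domain gives exponential convergence. Domains differ in their sensitivity to errors. For $x\in D$, define

$$
\theta(x)=1-\sup_{t\ge0}\omega(\phi_t(x)).
$$

The closure of the trajectory is compact in $U$, so $0<\theta(x)\le1$. Since $\{\omega=0\}=\Omega$, we have $\theta(x)=1$ exactly when the optimal trajectory from $x$ stays in $\Omega$. In particular, $\theta\equiv1$ on $\Omega$ if and only if $\Omega$ is forward-invariant under $u^*$. By continuity of $\omega$, short excursions from $\Omega$ cause only a small loss.

**Theorem 5.1.** *Let Assumptions 1.1 and 1.2 hold, let $\Phi$ be adapted, and let $\Omega$ be a computational domain. Fix $x\in D\setminus\{0\}$ and $\kappa>0$. For all sufficiently small $\varepsilon>0$, the following hold.*

1. *Let $\|\bar v-v^*\|\le\eta_0$, let $X\subset\Omega$ satisfy $\delta_X\le c_\Omega/\log^2(1/\varepsilon)$, and start Algorithm 1.1 as in Theorem 4.3. For all values $\tilde h_i$ with $|\tilde h_i-h(x_i)|\le\varepsilon$,*
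$$
|v_\infty(x)-v^*(x)|\le\varepsilon^{\theta(x)-\kappa}.
$$
2. *There is a polynomial $r_\varepsilon\in Y$, nonnegative on $\mathbb R^N$, with $r_\varepsilon\le\varepsilon$ on $\Omega$ and $\|r_\varepsilon\|_Y\to0$ as $\varepsilon\to0$, such that the optimal value function $v^*_\varepsilon$ for the state cost $h+r_\varepsilon$ satisfies*
$$
v_\varepsilon^*(x)-v^*(x)\ge\varepsilon^{\theta(x)+\kappa}.
$$

The costs $h$ and $h+r_\varepsilon$ can produce the same $\varepsilon$-accurate data on $\Omega$. Hence no method that sees the state cost only through such data can guarantee an exponent larger than $\theta(x)$ for all costs in a $Y$-neighborhood of $h$.

*Proof.* **Part (1).** The residual $r_\infty$ is bounded in $Y$, and $|r_\infty|\le2\varepsilon$ on $X$. Lemma 4.2(2) and (4.7) give

$$
|r_\infty|\le C\varepsilon^{1-\omega}\quad\text{on }U.
$$

By (4.8), $v_\infty\to v^*$ locally uniformly on $U$ as $\varepsilon\to0$, uniformly in the points and the data. Hence $\phi_t^m(x)\to\phi_t(x)$ on bounded time intervals. By Theorem 3.2(1), this convergence is uniform for $t\ge0$.

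Choose a compact neighborhood $K'\subset U$ of the closure of the optimal trajectory on which $\omega\le1-\theta(x)+\kappa/2$. For small $\varepsilon$, it contains $\phi^m_t(x)$ for all $t\ge0$. Then (4.8) bounds the error by $C\varepsilon^{\theta(x)-\kappa/2}$, which proves the claim.

**Part (2).** It suffices to prove the statement with $4\kappa$ in place of $\kappa$. Choose $y=\phi_{t_0}(x)\ne0$ with $\omega(y)>1-\theta(x)-\kappa$. Put $\psi_0=1+\lambda(|\Phi|^2-1)$, with $\lambda$ so large that $\psi_0\le0$ on $\Omega$. Define

$$
\psi=\max\{\omega-\kappa,\psi_0\}\ \text{ on }U,\qquad \psi=\psi_0\ \text{ elsewhere}.
$$

Near $\partial U$, the maximum equals $\psi_0$. So $\psi$ is continuous and plurisubharmonic on $\mathbb C^N$, with $\psi\le1$ on $\Xi_1$ and $\psi\le0$ on $\Omega$.

By Bremermann's theorem [7], such a function is a locally uniform limit of finite maxima of functions $\beta\log|p|$ with $\beta>0$ and $p$ entire. Applying it to $\psi-\kappa/2$ gives $\beta$ and $p$ with

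$$
|p|<e^{\psi/\beta}\ \text{ on }\Xi_1,\qquad \beta\log|p(y)|>\psi(y)-\kappa .
$$

The inequalities are strict, so we may take $p$ to be a polynomial. There are then $\tau>0$ and a real ball $\mathcal N$ about $y$, bounded away from $0$, such that

$$
|p|\le e^{(1-\tau)/\beta}\ \text{on }\Xi_{1+\tau},\qquad |p|\le1\ \text{on }\Omega,\qquad |p|\ge e^{(1-\theta(x)-3\kappa)/\beta}\ \text{on }\mathcal N .
$$

Set

$$
r_\varepsilon(z)=c\,\varepsilon\,(z\cdot z)\big(p(z)p^\#(z)\big)^n,\qquad n=\big\lfloor\tfrac\beta2\log(1/\varepsilon)\big\rfloor,
$$

where $c>0$ satisfies $c|z|^2\le1$ on $\Omega$. This polynomial is real and nonnegative on $\mathbb R^N$, and it is at most $\varepsilon$ on $\Omega$. Lemma 2.3(3) gives $\|r_\varepsilon\|_Y\le C\varepsilon^\tau$. On $\mathcal N$ we have $r_\varepsilon\ge c'\varepsilon^{\theta(x)+3\kappa}$.

Let $J(\mathbf u)$ be the unperturbed cost of a control starting from $x$. As long as its trajectory has remained in $\mathcal O$, the HJB equation and the definition of $v^*$ give

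$$
J(\mathbf u)\ge v^*(x)+\int_0^t\big|R^{1/2}(\mathbf u-u^*(\mathbf x))\big|^2\,dt' .
$$

By Gronwall's inequality, there are $c_1,c_2>0$ with the following property. If $J(\mathbf u)\le v^*(x)+c_1$, the trajectory stays so close to the optimal one on $[0,t_0+1]$ that it spends time at least $c_2$ in $\mathcal N$. Therefore

$$
v^*_\varepsilon(x)\ge v^*(x)+\min\{c_1,\ c_2c'\varepsilon^{\theta(x)+3\kappa}\}.
$$

For small $\varepsilon$, the minimum is at least $\varepsilon^{\theta(x)+4\kappa}$. ∎

## 6 Conclusion and outlook

For analytic problems and adapted kernels, PI does not need a forward-invariant computational domain. The discrete iteration has a basin and a contraction bound that survive refinement, and its controllers stabilize one fixed region. The limit is accurate outside the set where the equation was imposed. Non-invariance lowers the Hölder exponent with respect to errors in the cost from $1$ to $\theta(x)$. These statements give rigorous counterparts to both numerical observations in [11], although for a different discretization from the one used there.

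The results do not cover Gaussian or Matérn kernels, nonanalytic data, or points where $v^*$ is not smooth. The constants are not explicit. The starting procedure of Theorem 4.4 uses clustered points and presumes exact arithmetic, and we have made no numerical experiments. Near the origin, an adapted kernel is given by the Riccati matrix. On larger sets it requires approximate knowledge of the optimal closed loop, and it remains open how to update $\Phi$ during the iteration.

## Appendix A. Proofs

### A.1 Proof of Lemma 2.1

Differentiating the HJB equation shows that $(\phi_t(x),\nabla v^*(\phi_t(x)))$ solves the analytic Hamiltonian system with Hamiltonian

$$
p\cdot f(x)-\tfrac14p\cdot g(x)R^{-1}g(x)^\top p+h(x).
$$

This solution tends to $(0,0)$, locally uniformly in $x\in\mathcal O$. The linearization at $(0,0)$ has the eigenvalues of $A_*$ and $-A_*^\top$. The local stable manifold is therefore analytic and $N$-dimensional [9, Chapter 13].

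For large $t$, the Hamiltonian flow maps a neighborhood of $(x,\nabla v^*(x))$ in the graph of $\nabla v^*$ onto an open piece of this manifold. Thus the graph is an analytic submanifold. Since it is a $C^1$ graph, its tangent spaces project isomorphically onto $\mathbb R^N$. The analytic inverse function theorem shows that $\nabla v^*$ is analytic. ∎

### A.2 Proof of Lemma 2.3

**Part (1).** For a homogeneous polynomial, $\|\cdot\|_0$ is the Hilbert–Schmidt norm of its symmetric coefficient tensor. It dominates the supremum on the ball. It is submultiplicative because symmetrization is an orthogonal projection.

For the homogeneous parts of $G\in\mathcal F_1$, the Cauchy–Schwarz inequality gives $\sum_j\|G^{[j]}\|_0\le C\|G\|_1$. In particular, $G$ is continuous on the closed ball. Young's convolution inequality and $1+i+j\le(1+i)+(1+j)$ now give $\|GG'\|_1\le C\|G\|_1\|G'\|_1$. Both properties pass to the quotient $\mathcal A_1$.

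**Part (2).** Since $S$ is invertible, every polynomial in $z$ is a polynomial in $\Phi(z)$. Density follows from the density of polynomials in $\mathcal F_\nu$. The formula for the norm shows that $\partial_{\zeta_l}:\mathcal F_2\to\mathcal F_1$ is bounded. The chain rule and Part (1) give the claim for $\partial_{z_i}$.

**Part (3).** The map $\Phi$ identifies $\{|\Phi|<c\}$ with a closed complex submanifold of the ball of radius $c$. By the Oka–Cartan extension theorem [15, Section 7.4], every holomorphic function on such a submanifold extends holomorphically to the ball.

The homogeneous parts of the extension decay geometrically in the supremum norm of the unit ball. In degree $j$, the norm $\|\cdot\|_0$ equals $\binom{j+d-1}{j}^{1/2}$ times the normalized $L^2$ norm on the sphere. So the extension lies in $\mathcal F_\nu$. The closed graph theorem gives continuity of the restriction map.

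**Part (4).** The native space consists of the functions $G\circ\Phi|_D$, where $G\in\mathcal F_2$ has real coefficients and no terms of degree below two. Restriction from $U$ to $D$ is injective by the identity theorem. Thus $H$ embeds continuously into the real part of $\mathcal A_2^0$.

Conversely, let $v=G\circ\Phi\in\mathcal A_2^0$ be real. We may assume $G=G^\#$, and $G(0)=0$. If $\ell$ is the linear part of $G$, then $\ell\circ\Phi$ is a polynomial without constant and linear terms. It can be written as a polynomial of the same kind in $Sz$. Hence $v\in H$. The norms are equivalent by the open mapping theorem. ∎

### A.3 Proof of Lemma 4.2

Let $A=\sup_U|r|\le C\|r\|_Y$. If $p$ is the Taylor polynomial of $r$ of degree $n$ at $x_0\in U$, Cauchy's estimates give

$$
|r(x)-p(x)|\le2A\beta^{n+1}\qquad\text{for }|x-x_0|\le\beta\operatorname{dist}(x_0,\partial U),\quad \beta\le\tfrac12. \tag{A.1}
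$$

**Part (1).** We use the Madych–Nelson norming inequality [24, Section 11.4]. It provides an integer $\gamma$ and a constant $\Gamma\ge1$, depending only on $N$, with the following property. If a cube $Q$ is divided into $(\gamma(n+1))^N$ equal subcubes, each containing a point of $X$, then every polynomial of degree at most $n$ satisfies

$$
\max_Q|p|\le\Gamma^{n+1}\max_{X\cap Q}|p|.
$$

Fix a cube $Q\subset\Omega$ so small that (A.1) holds on it with $\beta=1/(2\Gamma)$. For small $\delta_X$, the hypothesis on the subcubes holds with some $n+1\ge c/\delta_X$. Since $r|_X=0$, we obtain $\max_Q|r|\le4A\,2^{-(n+1)}$. Now apply (4.7) with $Q$ in place of $\Omega$. Its extremal function is bounded away from $1$ on $K'$. Larger values of $\delta_X$ are covered by enlarging $C$.

**Part (2).** The set $\Omega$ satisfies an interior cone condition. By [24, Theorem 3.14], there are $c_1,c_2>0$, depending only on $\Omega$, with the following property. If $n^2\delta_X\le c_1$ and $x\in\Omega$, there are weights $a_i$ such that $p(x)=\sum_ia_ip(x_i)$ for all polynomials of degree at most $n$. They satisfy $\sum_i|a_i|\le2$, and $a_i=0$ when $|x-x_i|>c_2n^2\delta_X$.

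Take $n=\lceil\log(1/\varepsilon)\rceil$ and let $p$ be the Taylor polynomial of $r$ at $x$. If $c_\Omega$ is small enough, (A.1) holds with $\beta=\frac13$ at all points with $a_i\ne0$. Hence

$$
|r(x)|=|p(x)|\le2\max_X|r|+4A\,3^{-(n+1)}\le2\max_X|r|+4A\varepsilon .\qquad∎
$$
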